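\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CS}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Sharp Bounds for Mean-preserving Kernel Estimators of the Mean Residual Life Function by Boole's Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fauzi and Maesono gave two boundary-free kernel estimators of the mean residual life function. One is the mean residual life function of a smoothed sample, and the other returns the sample mean at age zero. We determine how much an estimator with both properties can gain over the empirical one. The lifetimes have finite variance and a continuous density, positive inside its support. Each observation is smoothed by the same nonrandom mean-preserving Markov kernel, which is otherwise arbitrary. If the estimator loses nothing at order $n^{-4/3}$ on $[0,T]$, then it lowers the mean squared error at an age $t\in(0,T)$ by at most $(\pi\sqrt6/4+o(1))\Gamma(t)n^{-4/3}$, for an explicit function $\Gamma$. For local averages over ages, the constant is $1$. Kernels that depend on the density show that both constants are sharp, and the first is attained by means of Boole's transformation $y\mapsto y-1/y$. If the density is positive at zero, $\Gamma(t)$ vanishes there like $t^{2/3}$. If it is also continuously differentiable, an explicit estimator reaches this order.
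\end{abstract}

\section{Introduction}\label{sec:intro}
The mean residual life (MRL) function gives the expected remaining lifetime of a unit that has reached a given age. Let $X_1,\dots,X_n$ be independent copies of a lifetime $X$ with values in $\Omega=(0,\omega)$, where $\omega\leq\infty$. Write $f$, $F$ and $S=1-F$ for its density, distribution function and survival function, and $\CS(t)=\int_t^\infty S(x)\dd x$ for its cumulative survival function. The MRL function and its empirical estimator are
\begin{gather*}
m(t)=\frac{\CS(t)}{S(t)}\qquad\text{and}\qquad m_n(t)=\frac{\sum_{i=1}^n(X_i-t)_+}{\sum_{i=1}^nI(X_i>t)},
\end{gather*}
with $0/0=0$. The estimator $m_n$ was studied by Yang~\cite{yang} and by Hall and Wellner~\cite{HW}. Smooth versions are due to Guillam\'on \textit{et al.}~\cite{GNR}, Chaubey and Sen~\cite{CS}, and Abdous and Berred~\cite{AB}, among others.

Fauzi and Maesono~\cite{FM} map $\Omega$ onto $\R$ before smoothing, so that no mass leaves the support. They obtain two estimators, whose bias and variance expansions give a gain over $m_n$ of order $n^{-4/3}$ in mean squared error (MSE). In the first, the numerator is the integral of the denominator, so the estimate is the MRL function of a distribution. However, it has the mean value property $\widetilde m(0)=\bar X$ only up to the order of the squared bandwidth. The second has the mean value property exactly, but loses the relation between numerator and denominator \cite[Remark 2.2 and Theorem 3.4]{FM}. This article asks how well one can do with both properties.

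Let $P_n(x,\mathrm{d}y)$ be a Markov kernel, and replace each $X_i$ by the distribution $P_n(X_i,\cdot)$. The MRL function of the smoothed sample is
\begin{gather}\label{eq:est}
\widetilde m_n(t)=\frac{\sum_{i=1}^nA_t(X_i)}{\sum_{i=1}^nB_t(X_i)},\qquad A_t(x)=\int(y-t)_+P_n(x,\mathrm{d}y),\qquad B_t(x)=P_n(x,(t,\infty)).
\end{gather}
Every estimator $n^{-1}\sum_iB_t(X_i)$ that is a survival function for all samples comes from such a kernel, as one sees by taking all observations equal. We call $P_n$ \emph{mean-preserving} if $P_n(x,\cdot)$ is concentrated on $\Omega$ and has mean $x$ for every $x$. In that case $\widetilde m_n(0)=\bar X$. We measure the gain of (\ref{eq:est}) by
\begin{gather*}
\Delta_n(t)=n^{4/3}\{\MSE[m_n(t)]-\MSE[\widetilde m_n(t)]\}.
\end{gather*}
Our main result, Theorem~\ref{thm:point}, concerns estimators that preserve the mean and are asymptotically no worse than $m_n$ on $[0,T]$, in the sense of conditions C1--C3 below. For $0<t<T$, the largest possible value of $\limsup_n\Delta_n(t)$ is exactly $\frac{\pi\sqrt6}{4}\Gamma(t)$, where
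\begin{gather}\label{eq:Gamma}
\Gamma(t)=\frac{m^2(t)\sqrt{f(t)\CS(t)}}{S^2(t)}\left[\frac12\int_0^t\frac{f^{1/4}(x)}{\CS^{3/4}(x)}\dd x\right]^{2/3}.
\end{gather}
This lower bound on the MSE holds for each individual $f$, even when $P_n$ is chosen with knowledge of $f$. Since $\Gamma(t)=O(t^{2/3})$, the mean value property forces a boundary effect on every estimator in this class: the benefit of smoothing must vanish as the age tends to zero.

Second-order gains of kernel distribution function estimators go back to Azzalini~\cite{azz} and Reiss~\cite{reiss}. Jones~\cite{jones} discussed the optimality of the uniform kernel among nonnegative kernels, and Golubev and Levit~\cite{GL} developed a second-order minimax theory over smoothness classes. Janssen \textit{et al.}~\cite{JSV} reduced the bias by a variable bandwidth, and Tenreiro~\cite{ten} introduced boundary kernels for distribution functions. We know of no earlier sharp bound over all mean-preserving kernels. In this class the uniform kernel turns out to be optimal on average over ages, but it is beaten at a single age by the factor $\pi\sqrt6/4\approx1.92$.

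The optimal kernel comes from the map $y\mapsto y-1/y$, which preserves Lebesgue measure by an identity of Boole~\cite{boole}; see Adler and Weiss~\cite{AW}. The kernel itself is classical and belongs to the family studied by Letac and Malouche~\cite{LM}. What we add is its extremal property. We prove it with an explicit dual function, a method borrowed from martingale transport \cite{HN,HT}. Our cost is nonlinear in the kernel, as in weak transport \cite{BP}.

Fix $T\in\Omega$, and put $h=n^{-1/3}$ throughout. We use the following conditions.
\begin{enumerate}
\item[\textbf{C1}.] The density $f$ is continuous on $[0,\omega)$ and positive on $\Omega$, and $E(X^2)<\infty$.
\item[\textbf{C2}.] $P_n$ is a nonrandom Markov kernel from $\Omega$ to $[0,\infty)$. Its mean error $d_n(x)=\int yP_n(x,\mathrm{d}y)-x$ satisfies $\varepsilon_n:=[E\,d_n^2(X)]^{1/2}=o(h^2)$.
\item[\textbf{C3}.] $\int_0^T\max\{-\Delta_n(t),0\}\dd t\to0$.
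\end{enumerate}
Condition C1 covers all distributions in the simulations of \cite{FM}. Condition C2 holds for mean-preserving kernels and also tolerates a small mean error. It requires no symmetry, locality or smoothness of $P_n$, but it excludes kernels chosen from the sample. Condition C3 says that smoothing does no harm on $[0,T]$ at the order at which it helps. Section~\ref{sec:surv} treats the numerator and denominator of (\ref{eq:est}), Section~\ref{sec:mrl} treats their ratio, and Section~\ref{sec:num} evaluates the bounds. The proofs are in the appendices.

\section{Bounds for the survival function and the cumulative survival function}\label{sec:surv}
Given $X$, let $Y$ have distribution $P_n(X,\cdot)$, and let $G_n$ be the distribution function of $Y$. Define
\begin{gather*}
u_n(t)=E(t-Y)_+-E(t-X)_+,\qquad D_n(t)=E[B_t(X)\{1-B_t(X)\}].
\end{gather*}
The function $u_n$ is Lipschitz with right derivative $u_n'=G_n-F$, and $u_n(0)=0$ because $Y\geq0$. Direct calculation gives
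\begin{gather}\label{eq:moments}
E[A_t(X)]=\CS(t)+u_n(t)+E[d_n(X)],\qquad E[B_t(X)]=S(t)-u_n'(t),
\end{gather}
and $Var[B_t(X)]=G_n(t)\{1-G_n(t)\}-D_n(t)$. Thus, for a mean-preserving kernel, $u_n$ is the bias of the cumulative survival estimator, and $D_n/n$ is the variance that smoothing removes from the survival estimator. We will bound $D_n$ in terms of $u_n$.

For any Markov kernel, let
\begin{gather*}
k(x,t)=\begin{cases}E[(Y-t)_+\mid X=x],&x\leq t,\\ E[(t-Y)_+\mid X=x],&x>t,\end{cases}
\end{gather*}
be the expected overshoot of the level $t$. For the kernel $P_n$,
\begin{gather}\label{eq:kappa}
0\leq\kappa_n(t):=E[k(X,t)]=u_n(t)+E[d_n(X)I(X\leq t)].
\end{gather}
Near a fixed age, $f$ and $u_n$ are almost constant on the scale $h$, which leads to an extremal problem on the whole line. For $x\in\R$, let
\begin{gather*}
L(x)=\sqrt{x^2+4},\qquad y_\pm(x)=\frac{x\pm L(x)}{2},\qquad q(x)=\frac{y_+(x)}{L(x)}.
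\end{gather*}
The points $y_\pm(x)$ are the solutions of $y-1/y=x$. The \emph{Boole kernel} $P^*(x,\cdot)$ puts mass $q(x)$ at $y_+(x)$ and mass $1-q(x)$ at $y_-(x)$.

\begin{theorem}\label{thm:boole}
Let $P$ be a Markov kernel on $\R$ such that $P(x,\cdot)$ has mean $x$ for every $x$, and $\int_\R k(x,z)\dd x=1$ for every $z$. Put $b(x)=P(x,(0,\infty))$. Then
\begin{gather*}
\int_\R b(x)\{1-b(x)\}\dd x\leq\frac{\pi}{2}.
\end{gather*}
The Boole kernel satisfies the assumptions, and equality holds if and only if $P(x,\cdot)=P^*(x,\cdot)$ for almost every $x$.
\end{theorem}

The uniform kernel of half-width $\sqrt6$ also satisfies the assumptions and gives the value $\sqrt{2/3}$. Both constants appear in the next theorem.

\begin{theorem}\label{thm:D}
Assume C1 and C2. Suppose that $u_n/h^2\to U$ uniformly on $[0,T]$ along a subsequence. Along that subsequence, for every $t\in(0,T)$,
\begin{gather}\label{eq:Dpoint}
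\limsup_n\frac{D_n(t)}{h}\leq\frac\pi2\sqrt{f(t)U(t)},
\end{gather}
and for every interval $I\subset[0,T]$ and every continuous $\rho\geq0$ on $[0,T]$,
\begin{gather}\label{eq:Dmean}
\limsup_n\int_I\rho(t)\frac{D_n(t)}{h}\dd t\leq\int_I\rho(t)\sqrt{\tfrac23f(t)U(t)}\dd t.
\end{gather}
\end{theorem}

\begin{remark}
The first estimator of \cite{FM} is (\ref{eq:est}) with $Y=g(g^{-1}(X)+\zeta)$, where $g:\R\to\Omega$ is an increasing bijection and $\zeta$ has a symmetric density. No choice of $g$ and $\zeta$ makes it mean-preserving. Otherwise, for independent copies $\zeta_j$, the sequence $g(\zeta_1+\dots+\zeta_j)$ would be a positive martingale and would converge. This is impossible, since the random walk oscillates between $-\infty$ and $\infty$.
\end{remark}

\section{Bounds for the mean residual life function}\label{sec:mrl}
Put $v_n=u_n/(h^2\CS)$. By (\ref{eq:moments}), the leading bias of $\widetilde m_n$ is
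\begin{gather}\label{eq:bias}
\frac{u_n+mu_n'}{S}=h^2m^2v_n'.
\end{gather}
By Theorem~\ref{thm:D}, a large variance reduction requires a large value of $v_n$. But $v_n(0)=0$, and by (\ref{eq:bias}) any growth of $v_n$ creates bias. To make this precise, let $\mathcal V$ be the set of nonnegative absolutely continuous functions $v$ on $[0,T]$ with $v(0)=0$ and $v'\in L^2$. Define
\begin{gather*}
w=\frac{m^2\sqrt{f\CS}}{S^2},\qquad Q_v=w\sqrt{\tfrac23v}-m^4(v')^2.
\end{gather*}

\begin{theorem}\label{thm:profile}
Assume C1.
\begin{enumerate}
\item[(i)] Suppose that C2 holds and the integrals in C3 are $O(1)$. Every subsequence has a further subsequence along which, for some $v\in\mathcal V$,
\begin{gather*}
\limsup_n\int_I\Delta_n\leq\int_IQ_v\qquad\text{and}\qquad\limsup_n\Delta_n(t)\leq\frac\pi2w(t)\sqrt{v(t)}
\end{gather*}
for all intervals $I\subset[0,T]$ and all $t\in(0,T)$.
\item[(ii)] For every $v\in\mathcal V$ there are mean-preserving kernels, depending on $f$, such that $\Delta_n\to Q_v$ in $L^1(0,T)$.
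\end{enumerate}
\end{theorem}

Under C3, the function $v$ in (i) must satisfy the differential inequality $Q_v\geq0$. Its largest solution leads to the function $\Gamma$ in (\ref{eq:Gamma}) and to our main result.

\begin{theorem}\label{thm:point}
Under C1--C3, for every $t\in(0,T)$,
\begin{gather*}
\limsup_n\Delta_n(t)\leq\frac{\pi\sqrt6}{4}\,\Gamma(t).
\end{gather*}
Conversely, assume C1 and let $\mathcal T\subset(0,T)$ be finite. There are mean-preserving kernels, depending on $f$ and $\mathcal T$, such that
\begin{gather*}
\liminf_n\inf_{0\leq t\leq T}\Delta_n(t)\geq0\qquad\text{and}\qquad\lim_n\Delta_n(t)=\frac{\pi\sqrt6}{4}\,\Gamma(t)\quad\text{for all }t\in\mathcal T.
\end{gather*}
\end{theorem}

Averaging over an interval of ages, however short, lowers the constant to $1$.

\begin{theorem}\label{thm:mean}
Under C1--C3, $\limsup_n\int_I\Delta_n\leq\int_I\Gamma$ for every interval $I\subset[0,T]$. For each $f$ satisfying C1, $\Gamma$ is the smallest continuous function for which this holds for all mean-preserving kernels satisfying C3.
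\end{theorem}

\begin{remark}
Neither the restriction on the mean error nor C3 can be dropped from Theorem~\ref{thm:point}. If $P_n(x,\cdot)$ is the law of $X$ for all $x$, the MSE is zero. Without C3, Lemma~\ref{lem:build} with $v'(t)=0$ and $v(t)$ large gives mean-preserving kernels with an arbitrarily large gain at $t$.
\end{remark}

If $f(0)>0$, then $\Gamma(t)\sim[E(X)]^2\{f(0)t/2\}^{2/3}$ as $t\to0$. The extremal kernels depend on $f$, but the order $t^{2/3}$ is reached by a simple kernel with one tuning constant.

\begin{theorem}\label{thm:explicit}
Assume C1, and let $f$ be continuously differentiable on $[0,\omega)$ with $f(0)>0$. For $\theta>0$, let $P_n(x,\cdot)$ be uniform on $(x-a_n(x),x+a_n(x))$, where
\begin{gather*}
a_n(x)=\min\{x,\ \omega-x,\ \theta hx^{2/3}\}.
\end{gather*}
Then $P_n$ is mean-preserving and $\Delta_n\to Q_v$ uniformly on $[0,T]$, with $v(t)=\theta^2t^{4/3}f(t)/\{6\CS(t)\}$. If $\theta$ is below a positive threshold depending on $f$ and $T$, then C3 holds and $Q_v(t)\geq ct^{2/3}$ on $[0,T]$ for some $c>0$.
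\end{theorem}

\begin{remark}
In the expansions of \cite[Theorem 3.1]{FM}, the variance reduction contains the factor $g'(g^{-1}(t))$. This equals $t$ for the logarithmic transformation and is of order $t\sqrt{\log(1/t)}$ for the probit. For bandwidths of order $n^{-1/3}$, Theorem~\ref{thm:explicit} improves these orders near the boundary to $t^{2/3}$, with an estimator that has both structural properties. By Theorem~\ref{thm:point}, no better order is possible under C1--C3.
\end{remark}

\section{Numerical illustration}\label{sec:num}
Suppose that $m(t)=\mu+\xi t$ with $|\xi|<1$. This family contains the exponential ($\xi=0$) and uniform ($\xi=-1/2$) distributions. Here $f=(1+\xi)S/m$, and the integral in (\ref{eq:Gamma}) equals $2(1+\xi)^{-3/4}\{S^{-1/2}(t)-1\}$. Let
\begin{gather*}
\sigma^2(t)=\frac{Var(X\mid X>t)}{S(t)}
\end{gather*}
be the asymptotic variance of $m_n(t)$. Since $Var(X\mid X>t)=m^2(t)(1+\xi)/(1-\xi)$ in this family,
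\begin{gather*}
\frac{\Gamma(t)}{\sigma^2(t)}=\frac{1-\xi}{1+\xi}\left\{S^{-1/2}(t)-1\right\}^{2/3}.
\end{gather*}
For the standard exponential distribution, the estimator of Theorem~\ref{thm:explicit} has
\begin{gather*}
\frac{Q_v(t)}{\sigma^2(t)}=t^{2/3}\left(\frac\theta3-\frac{4\theta^4}{81}e^{-t}\right),
\end{gather*}
so it satisfies C3 exactly when $\theta^3\leq27/4$. Table~\ref{tab:exp} evaluates these limiting formulas; it is not a simulation.

\begin{table}[ht]
\centering
\caption{Coefficient of $n^{-1/3}$ in the relative reduction of the MSE, standard exponential distribution}\label{tab:exp}
\begin{tabular}{lcccc}
\toprule
$F(t)$&$0.01$&$0.1$&$0.5$&$0.9$\\
\midrule
Best at a single age (Theorem~\ref{thm:point})&$0.057$&$0.275$&$1.069$&$3.217$\\
Best local average (Theorem~\ref{thm:mean})&$0.029$&$0.143$&$0.556$&$1.672$\\
Explicit estimator with $\theta=1$ (Theorem~\ref{thm:explicit})&$0.013$&$0.064$&$0.242$&$0.573$\\
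\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
A kernel estimator can be a true MRL function, have the mean value property exactly, and still improve on the empirical estimator. Under C1--C3 we have found the exact limit of this improvement, both at a single age and on average, and shown that it vanishes at the boundary. The results concern nonrandom nonnegative kernels. They do not cover kernels chosen from the sample, or nonlinear ways of imposing the mean such as the reweighting of Hall and Presnell~\cite{HP}. We have not studied whether the extremal constants can be attained with $f$ estimated from the data.

\appendix

\section{Auxiliary lemmas}
Below, $c$ and $C$ are positive constants that do not depend on $n$ or $t$. Under C1, the functions $S$, $\CS$ and $m$ are bounded away from $0$ and $\infty$ on $[0,T]$.

Define $s(x)=\int_0^x4(z^2+4)^{-2}\dd z$, so that $s(\pm\infty)=\pm\pi/8$, and let
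\begin{gather*}
\varphi(y)=\int_0^ys(z-1/z)\dd z.
\end{gather*}
The function $\varphi$ is even and Lipschitz, and it is strictly convex on each of $(-\infty,0]$ and $[0,\infty)$. Its second derivative is the signed measure
\begin{gather*}
\nu(\mathrm{d}z)=\frac{4z^2}{(1+z^2)^3}\dd z-\frac\pi4\delta_0(\mathrm{d}z),\qquad\nu(\R)=\frac\pi4.
\end{gather*}
Since $\varphi'(\infty)=\pi/8$, there is a constant $\varphi_0$ such that
\begin{gather}\label{eq:rep}
\varphi(y)=\varphi_0+\frac\pi8y+\int(z-y)_+\,\nu(\mathrm{d}z).
\end{gather}

\begin{lemma}\label{lem:dual}
The distribution $P^*(x,\cdot)$ has mean $x$, and its overshoot $k^*$ satisfies $\int k^*(x,z)\dd x=1$ for all $z$. There is a function $r$ with $0\leq r(x)\leq3/(x^2+4)$ and $\int r=\pi/4$ such that, for every $x\in\R$ and every integrable random variable $W$,
\begin{gather}\label{eq:dual}
\Pr(W>0)\Pr(W\leq0)\leq r(x)+E[\varphi(W)]-\varphi(x)-s(x)\{E(W)-x\}.
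\end{gather}
Equality holds if and only if $W$ has distribution $P^*(x,\cdot)$.
\end{lemma}
\begin{proof}
We use $y_++y_-=x$, $y_+y_-=-1$, $y_+'=q$, $y_-'=1-q=-y_-/L$, and $q(1-q)=L^{-2}$. The mean of $P^*(x,\cdot)$ is $(y_+^2-y_-^2)/L=x$. For $z\geq0$, substitute $y=y_+(x)$ on $x\leq z$ and $y=y_-(x)$ on $x>z$. This gives
\begin{gather*}
\int k^*(x,z)\dd x=\int_z^{y_+(z)}(y-z)\dd y+\int_{y_-(z)}^0(z-y)\dd y=y_-^2(z)-zy_-(z)=1.
\end{gather*}
The case $z<0$ follows by symmetry.

Since $\varphi'(y_\pm(x))=s(x)$, the function $y\mapsto\varphi(y)-s(x)y$ has its unique minimum over $[0,\infty)$ at $y_+(x)$, and over $(-\infty,0]$ at $y_-(x)$. Call the minimum values $M_\pm(x)$. Then $M_\pm'=-s'y_\pm$, so
\begin{gather*}
(M_+-M_-)'=-s'L=-4L^{-3}=(1-2q)'.
\end{gather*}
Both $M_+-M_-$ and $1-2q$ vanish at $0$, so they are equal. Hence
\begin{gather*}
\varphi(y)-s(x)y\geq M_-(x)+\{1-2q(x)\}I(y>0),
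\end{gather*}
with equality only at $y_\pm(x)$. Put $y=W$ and take expectations. With $b=\Pr(W>0)$, we have $(1-2q)b=b(1-b)+(b-q)^2-q^2$. This proves (\ref{eq:dual}) and its equality case, with
\begin{gather*}
r(x)=\varphi(x)-s(x)x-M_-(x)+q^2(x).
\end{gather*}
The choice $W=x$ shows that $r\geq0$. The equality case and (\ref{eq:rep}) give
\begin{gather*}
r(x)=L^{-2}(x)-\int k^*(x,z)\,\nu(\mathrm{d}z).
\end{gather*}
By Fubini's theorem, $\int r=\pi/2-\nu(\R)=\pi/4$. Finally, $k^*(x,0)=\min(y_+^2,y_-^2)/L\leq4L^{-3}\leq2L^{-2}$, so $r\leq(1+\pi/2)L^{-2}$.
\end{proof}

\begin{lemma}\label{lem:interval}
Under C1 and C2, for every interval $I=[t_1,t_2]\subset[0,T]$,
\begin{gather*}
\int_ID_n\leq\kappa_n(t_1)+\kappa_n(t_2)+\left(\frac23\int_If\int_I\kappa_n\right)^{1/2}.
\end{gather*}
\end{lemma}
\begin{proof}
Fix $x$. Let $p(t)=B_t(x)$ for $t\geq x$ and $p(t)=1-B_t(x)$ for $t<x$. Then $k(x,z)$ equals $\int_z^\infty p$ for $z\geq x$, and $\int_{-\infty}^zp$ for $z<x$. If $x\notin(t_1,t_2]$, it follows that $\int_Ip(1-p)\leq k(x,t_1)+k(x,t_2)$. If $x\in(t_1,t_2]$, Fubini's theorem gives $\int_I|t-x|p(t)\dd t\leq\int_Ik(x,z)\dd z$. For every $\Lambda>0$,
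\begin{gather*}
p(1-p)\leq\Lambda|t-x|p+\tfrac14(1-\Lambda|t-x|)_+^2,
\end{gather*}
so in this case $\int_Ip(1-p)\leq\Lambda\int_Ik(x,z)\dd z+1/(6\Lambda)$. Integrate against $f(x)\dd x$ and take the infimum over $\Lambda$.
\end{proof}

\begin{lemma}\label{lem:risk}
Assume C1 and C2. Put $\beta_n=u_n+mu_n'+E[d_n(X)]$ and $\sigma^2(t)=Var(X\mid X>t)/S(t)$.
\begin{enumerate}
\item[(a)] $\MSE[\widetilde m_n(t)]\geq\beta_n^2(t)$ for all $t\in[0,T]$.
\item[(b)] Uniformly over those $t\in[0,T]$ for which $|u_n(t)|+|u_n'(t)|\leq n^{-2/5}$,
\begin{gather*}
\MSE[\widetilde m_n(t)]\geq\frac{\sigma^2}{n}-\frac{m^2D_n}{nS^2}+\{1-o(1)\}\frac{\beta_n^2}{S^2}-o(h^4).
\end{gather*}
\item[(c)] Uniformly on $[0,T]$, $\MSE[m_n(t)]=\sigma^2(t)/n+o(h^4)$. Let $P_n$ be mean-preserving, and let $T'\in(T,\omega)$. Suppose that $\sup_{[0,T']}|u_n'|=O(h^2)$ and that, for large $n$, $Y\leq2X+T'$ almost surely and $\Pr(X>T',Y\leq T)=0$. Then, uniformly on $[0,T]$,
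\begin{gather}\label{eq:exact}
\Delta_n=\frac{m^2D_n}{hS^2}-m^4(v_n')^2+o(1).
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
Write $A=A_t(X)$, $B=B_t(X)$ and $Z=A-m(t)B$, and let bars denote sample averages. By (\ref{eq:moments}), $E(Z)=\beta_n$. If $\bar B>0$, then $\widetilde m_n-m=\bar Z/\bar B$, and otherwise $\bar Z=0$. Since $\bar B\leq1$, we get $|\widetilde m_n-m|\geq|\bar Z|$, which proves (a).

For (b), let $H=\{|\bar B-S|\leq2n^{-2/5}\}$. Hoeffding's inequality, applied to the other $n-1$ observations, gives
\begin{gather}\label{eq:hoeff}
\Pr(H^c\mid X_i)\leq2\exp(-n^{1/5})
\end{gather}
for large $n$. As $0\leq A\leq X+d_n(X)$, we have $E(Z^2)\leq C$. Since $\bar Z^2\leq n^{-1}\sum_iZ_i^2$, the expectation $E[\bar Z^2I(H^c)]$ is $o(h^4)$. Therefore
\begin{gather}\label{eq:onH}
E[(\widetilde m_n-m)^2I(H)]=\frac{1+O(n^{-2/5})}{S^2}\left\{\frac{E(Z^2)}{n}+\Big(1-\frac1n\Big)\beta_n^2\right\}+o(h^4).
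\end{gather}
Next, $A=(X-t)_++k(X,t)+d_n(X)I(X>t)$ with $k\geq0$. Together with (\ref{eq:moments}), this gives
\begin{gather*}
E(A^2)\geq E[(X-t)_+^2]-C\varepsilon_n,\qquad E(AB)\leq E(A)\leq\CS+u_n+\varepsilon_n,\qquad E(B^2)=S-u_n'-D_n.
\end{gather*}
Because $E[(X-t)_+^2]-2m\CS+m^2S=S^2\sigma^2$, we obtain $E(Z^2)\geq S^2\sigma^2-m^2D_n-Cn^{-2/5}$. Now (b) follows from (\ref{eq:onH}) and $n^{-7/5}=o(h^4)$.

Under the assumptions of (c), we have $0\leq k(X,t)\leq T$, and $k(X,t)=0$ when $X>T'$. Thus $E(A^2)\leq E[(X-t)_+^2]+3T'u_n(t)$. By (\ref{eq:kappa}), $z\Pr(X>t+z,Y\leq t)\leq u_n(t+z)$ for $z>0$. Hence
\begin{gather*}
\CS-E(AB)\leq E[(X-t)_+I(Y\leq t)]\leq\int_0^{T'-t}\min\{1,Ch^2/z\}\dd z=O(h^2\log n).
\end{gather*}
It follows that $E(Z^2)=S^2\sigma^2-m^2D_n+O(n^{-2/5})$. Also $0\leq\widetilde m_n\leq2\max_iX_i+T'$, so (\ref{eq:hoeff}) shows that $H^c$ contributes at most $Cn\exp(-n^{1/5})$ to the MSE. By (\ref{eq:onH}) and (\ref{eq:bias}),
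\begin{gather*}
\MSE[\widetilde m_n(t)]=\frac{\sigma^2}{n}-\frac{m^2D_n}{nS^2}+h^4m^4(v_n')^2+o(h^4).
\end{gather*}
The case $Y=X$ gives the formula for $m_n$, and subtraction gives (\ref{eq:exact}).
\end{proof}

\begin{lemma}\label{lem:unif}
Assume C1. Let $\alpha_n\geq0$ vanish outside a fixed compact subset of $[0,\omega)$ and converge uniformly on $\R$ to a continuous function $\alpha$. Let $Y=X+h\alpha_n(X)V$, where $V$ is uniform on $(-1,1)$ and independent of $X$. Then $u_n/h^2\to f\alpha^2/6$ and $D_n/h\to f\alpha/3$ uniformly on $\R$.
\end{lemma}
\begin{proof}
By (\ref{eq:kappa}) and the substitution $x=t+hz$,
\begin{gather*}
\frac{u_n(t)}{h^2}=\int\frac{(\alpha_n-|z|)_+^2}{4\alpha_n}f\dd z,\qquad\frac{D_n(t)}{h}=\int\frac14\Big(1-\frac{z^2}{\alpha_n^2}\Big)_+f\dd z.
\end{gather*}
Here $\alpha_n$ and $f$ are evaluated at $t+hz$, and the integrands are $0$ where $\alpha_n=0$. We may therefore replace $f$ by a bounded uniformly continuous function that agrees with it on the compact set. The integrands are bounded and vanish for $|z|>C$. For $|z|\geq\delta>0$ they are Lipschitz functions of $(\alpha_n,f)$. Replacing this pair by $(\alpha(t),f(t))$ thus changes the integrals by $o(1)$, uniformly in $t$. Integration gives the limits.
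\end{proof}

For the last lemma we use Strassen's theorem~\cite{str} in the following form. Let $\mu_1$ and $\mu_2$ be finite measures on a compact interval, with the same mass and mean, such that $\int(t-y)_+\,\mu_1(\mathrm{d}y)\leq\int(t-y)_+\,\mu_2(\mathrm{d}y)$ for all $t$. Then there is a Markov kernel on the interval that carries $\mu_1$ to $\mu_2$ and has mean $x$ at every $x$.

\begin{lemma}\label{lem:build}
Assume C1. Let $v\geq0$ be smooth with compact support in $\Omega$, and let $\eta>0$. Let $\mathcal T\subset(0,T)$ be a finite set on which $v>0$, and let $N\supset\mathcal T$ be open; both sets may be empty. There are mean-preserving kernels such that, for all large $n$,
\begin{align*}
|\Delta_n-Q_v|&\leq\eta&&\text{on }[0,T]\setminus N,\\
\Delta_n&\geq-m^4(v')^2-\eta&&\text{on }[0,T],\\
\Delta_n&\geq\tfrac\pi2w\sqrt v-m^4(v')^2-\eta&&\text{on }\mathcal T.
\end{align*}
\end{lemma}
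\begin{proof}
The function $U=\CS v$ is twice continuously differentiable. Choose $[T_0,T']\subset\Omega$, with $T'>T$, whose interior contains the support of $U$. We move $X$ to $W$ to reduce the variance, and then move $W$ to $Y$ so that $u_n=h^2U$ exactly.

\emph{First move.} Fix a small $\gamma>0$, with $U>2\gamma$ on $\mathcal T$, and a large $R$. Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ outside $N$ and to $0$ near $\mathcal T$. Put $\alpha=\{6\chi(U-2\gamma)_+/f\}^{1/2}$. For $\tau\in\mathcal T$, put $\ell_\tau=h[\{U(\tau)-2\gamma\}/f(\tau)]^{1/2}$. If $|X-\tau|\leq R\ell_\tau$ for some $\tau\in\mathcal T$, draw $(W-\tau)/\ell_\tau$ from $P^*((X-\tau)/\ell_\tau,\cdot)$. Otherwise let $W=X+h\alpha(X)V$, as in Lemma~\ref{lem:unif}. This move has mean $X$, and $|W-X|\leq Ch$. For large $n$, the uniform part and the Boole parts act on disjoint sets.

Let $u^{(1)}$ and $D^{(1)}$ be the functions $u_n$ and $D_n$ of this move. By Lemma~\ref{lem:unif}, uniformly outside $N$,
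\begin{gather}\label{eq:first}
u^{(1)}/h^2\to(U-2\gamma)_+,\qquad D^{(1)}/h\to\sqrt{\tfrac23f(U-2\gamma)_+}.
\end{gather}
At $\tau\in\mathcal T$, rescaling gives
\begin{gather}\label{eq:firsttau}
\frac{u^{(1)}(\tau)}{h^2}\to\{U(\tau)-2\gamma\}\int_{-R}^Rk^*(x,0)\dd x,\qquad\frac{D^{(1)}(\tau)}{h}\to\sqrt{f(\tau)\{U(\tau)-2\gamma\}}\int_{-R}^R\frac{\mathrm{d}x}{x^2+4}.
\end{gather}
By Lemmas~\ref{lem:dual} and~\ref{lem:unif}, we have $u^{(1)}/h^2\leq(U-2\gamma)_++o(1)$ uniformly on $\R$. Only points with $U(X)\geq2\gamma$ are moved, so for large $n$ the function $u^{(1)}$ vanishes where $U<\gamma$. Hence
\begin{gather*}
u^{(2)}:=h^2U-u^{(1)}\geq0
\end{gather*}
everywhere. If $R$ and then $n$ are large enough, (\ref{eq:first}) and (\ref{eq:firsttau}) also give $u^{(2)}\leq3\gamma h^2$ outside $N$ and on $\mathcal T$.

\emph{Second move.} For large $n$, the function $f+h^2U''$ is a probability density with mean $E(X)$. Its law and the law of $W$ both agree with the law of $X$ outside $[T_0,T']$. The difference of their integrals of $(t-y)_+$ is $u^{(2)}(t)\geq0$. By Strassen's theorem there is a mean-preserving move from $W$ to a variable $Y$ with density $f+h^2U''$, which acts within $[T_0,T']$ and is the identity elsewhere. Let $P_n$ be the composition of the two moves. Then $u_n=h^2U$ and $v_n=v$, and (\ref{eq:exact}) applies.

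It remains to compare $D_n$ with $D^{(1)}$. Let $\mathcal C$ be the event that $I(W>t)\neq I(Y>t)$. Identity (\ref{eq:kappa}) for the second move reads $u^{(2)}(t)=E[|Y-t|I(\mathcal C)]$. On $\mathcal C$ we have $Y\in[T_0,T']$, where the density of $Y$ is at most $M=1+\max_{[T_0,T']}f$ for large $n$. Since $b\mapsto b(1-b)$ is $1$-Lipschitz on $[0,1]$,
\begin{gather*}
|D_n(t)-D^{(1)}(t)|\leq\Pr(\mathcal C)\leq\inf_{\delta>0}\left\{2M\delta+\frac{u^{(2)}(t)}{\delta}\right\}=\sqrt{8Mu^{(2)}(t)}.
\end{gather*}
This is at most $h\sqrt{24M\gamma}$ outside $N$ and on $\mathcal T$. The first and third claims follow from (\ref{eq:exact}), (\ref{eq:first}) and (\ref{eq:firsttau}), by choosing $\gamma$ small and then $R$ large. The second follows from (\ref{eq:exact}) and $D_n\geq0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:boole}}
Apply (\ref{eq:dual}) to a variable with distribution $P(x,\cdot)$. Its mean is $x$, so (\ref{eq:rep}) gives
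\begin{gather*}
b(x)\{1-b(x)\}\leq r(x)+\int k(x,z)\,\nu(\mathrm{d}z).
\end{gather*}
By Fubini's theorem, the right side has integral $\pi/4+\nu(\R)=\pi/2$. The statements about $P^*$ and about equality follow from Lemma~\ref{lem:dual}.\qed

\section{Proof of Theorem~\ref{thm:D}}
The limit $U$ is continuous. By (\ref{eq:kappa}) and C2, $\kappa_n/h^2\to U$ uniformly on $[0,T]$, so $U\geq0$.

Fix $t\in(0,T)$ and $\lambda>0$, and put $\ell=\lambda h$. Apply (\ref{eq:dual}) conditionally on $X$, with $x=(X-t)/\ell$ and $W=(Y-t)/\ell$. Taking expectations and using (\ref{eq:rep}) and $|s|\leq\pi/8$, we get
\begin{gather*}
\frac{D_n(t)}{h}\leq\frac1hE\left[r\Big(\frac{X-t}{\ell}\Big)\right]+\frac{1}{\lambda h^2}\int u_n(t+\ell z)\,\nu(\mathrm{d}z)+\frac{\pi\varepsilon_n}{4\lambda h^2}.
\end{gather*}
The last term tends to $0$. Choose $\delta>0$ with $[t-\delta,t+\delta]\subset(0,T)$. In the first term, the event $|X-t|>\delta$ contributes $O(h)$ by the bound on $r$. The rest tends to $\lambda f(t)\pi/4$ by dominated convergence. In the second term, $|u_n|\leq E(X)+E(Y)\leq C$ and $|\nu|(\{|z|>\delta/\ell\})=O(h^3)$, so the range $|z|>\delta/\ell$ contributes $O(h)$. The rest tends to $U(t)\nu(\R)/\lambda$. Thus
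\begin{gather*}
\limsup_n\frac{D_n(t)}{h}\leq\frac\pi4\left\{\lambda f(t)+\frac{U(t)}{\lambda}\right\},
\end{gather*}
and the infimum over $\lambda$ gives (\ref{eq:Dpoint}).

For (\ref{eq:Dmean}), divide $I$ into finitely many intervals $I_j$. By Lemma~\ref{lem:interval}, the left side is at most
\begin{gather*}
\sum_j\Big(\sup_{I_j}\rho\Big)\left(\frac23\int_{I_j}f\int_{I_j}U\right)^{1/2}.
\end{gather*}
As the mesh tends to $0$, this sum tends to the right side.\qed

\section{Proof of Theorem~\ref{thm:profile}}
(i) By the assumption and Lemma~\ref{lem:risk}(c), $\int_0^T\MSE[\widetilde m_n(t)]\dd t=O(1/n)$. Lemma~\ref{lem:risk}(a) then gives $\int_0^T\beta_n^2=O(1/n)$. By (\ref{eq:bias}) and C2,
\begin{gather*}
e_n:=\frac{\beta_n}{h^2Sm^2}=v_n'+o(1)
\end{gather*}
uniformly on $[0,T]$. Since $v_n(0)=0$, it follows that $\sup_{[0,T]}|u_n|=O(n^{-1/2})$.

At ages where $|u_n|+|u_n'|\leq n^{-2/5}$, Lemma~\ref{lem:risk} gives
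\begin{gather*}
\Delta_n\leq\frac{m^2D_n}{hS^2}-\{1-o(1)\}m^4e_n^2+o(1).
\end{gather*}
At all other ages, $|\beta_n|\geq cn^{-2/5}$ for large $n$. There $|e_n|\geq cn^{4/15}$ and $\MSE[m_n]\leq\beta_n^2/2$, so Lemma~\ref{lem:risk}(a) gives $\Delta_n\leq-ce_n^2$. In both cases, and hence uniformly on $[0,T]$, we obtain
\begin{align}
\Delta_n&\leq\frac{m^2D_n}{hS^2}-ce_n^2+o(1),\label{eq:I}\\
\Delta_n&\leq\frac{m^2D_n}{hS^2}-m^4(2\lambda e_n-\lambda^2)+o(1),\label{eq:II}
\end{align}
where $\lambda$ is any fixed bounded measurable function. For (\ref{eq:II}), use $(1-\delta)e^2\geq2\lambda e-\lambda^2/(1-\delta)$ in the first case, and $|e_n|\geq cn^{4/15}$ in the second.

Integrate (\ref{eq:I}) over $[0,T]$, and apply Lemma~\ref{lem:interval} and (\ref{eq:kappa}). With norms taken on $[0,T]$, we find
\begin{gather*}
\|v_n'\|_2^2\leq C\left(1+h\|v_n\|_\infty+\|v_n\|_\infty^{1/2}\right).
\end{gather*}
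The left side is finite for each $n$, and $\|v_n\|_\infty\leq\sqrt T\|v_n'\|_2$. Hence $\|v_n'\|_2$ is bounded. Every subsequence therefore has a further subsequence along which $v_n\to v$ uniformly and $v_n'\to v'$ weakly in $L^2$. By (\ref{eq:kappa}), $v\geq0$, so $v\in\mathcal V$. Theorem~\ref{thm:D} applies with $U=\CS v$.

The pointwise claim follows from (\ref{eq:I}) and (\ref{eq:Dpoint}). Next, integrate (\ref{eq:II}) over $I$ with $\lambda=v'I(|v'|\leq\Lambda)$. By (\ref{eq:Dmean}) and weak convergence,
\begin{gather*}
\limsup_n\int_I\Delta_n\leq\int_I\left\{w\sqrt{\tfrac23v}-m^4\lambda^2\right\}.
\end{gather*}
Letting $\Lambda\to\infty$ proves the integral claim.

(ii) Extend $v$ by $0$ to the left of $0$, and by a linear descent to $0$ inside $(T,\omega)$. Shift it slightly to the right and mollify it. This gives smooth functions $v^{(j)}\geq0$ with compact support in $\Omega$ that converge to $v$ uniformly on $[0,T]$, with derivatives converging in $L^2(0,T)$. Thus $Q_{v^{(j)}}\to Q_v$ in $L^1(0,T)$. Apply Lemma~\ref{lem:build} to $v^{(j)}$ with $\eta=1/j$ and $\mathcal T=N=\emptyset$. Its conclusion holds for $n\geq n_j$, and we may take $n_j$ strictly increasing. Use the $j$th construction for $n_j\leq n<n_{j+1}$.\qed

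\section{Proof of Theorems~\ref{thm:point} and~\ref{thm:mean}}
Put
\begin{gather*}
J(t)=\int_0^tf^{1/4}(x)\,\CS^{-3/4}(x)\dd x,\qquad v_*=\tfrac32(J/2)^{4/3}.
\end{gather*}
Then $J'=\sqrt w/m^2$ and $v_*'=(J/2)^{1/3}J'$. Hence $v_*\in\mathcal V$ and
\begin{gather}\label{eq:vstar}
m^4(v_*')^2=w\sqrt{\tfrac23v_*}=\Gamma,\qquad\frac\pi2w\sqrt{v_*}=\frac{\pi\sqrt6}{4}\,\Gamma.
\end{gather}

\emph{The bounds.} Take a subsequence that realizes the upper limit in question, and let $v$ be given by Theorem~\ref{thm:profile}(i). By C3, $\int_IQ_v\geq0$ for every interval $I$, so $Q_v\geq0$ almost everywhere. This means that $|v'|\leq(2v/3)^{1/4}J'$. For $\delta>0$, we get
\begin{gather*}
\{(v+\delta)^{3/4}\}'\leq\tfrac34\left(\tfrac23\right)^{1/4}J'=(v_*^{3/4})'.
\end{gather*}
Integrating from $0$ and letting $\delta\to0$ gives $v\leq v_*$. Since $Q_v\leq w\sqrt{2v/3}$, both bounds follow from Theorem~\ref{thm:profile}(i) and (\ref{eq:vstar}).

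\emph{Sharpness in Theorem~\ref{thm:point}.} Let $\eta>0$. The function $v_*'$ is continuous on $[0,T]$ and positive on $(0,T]$. We can therefore choose a smooth $v\geq0$, with compact support in $\Omega$, such that $0\leq v'\leq v_*'$ on $[0,T]$, such that $v'=0$ on an open set $N\supset\mathcal T$, and such that $\int_0^T(v_*'-v')$ is as small as we like. In particular, we can arrange that $v>0$ on $\mathcal T$ and $\frac\pi2w(\sqrt{v_*}-\sqrt v)\leq\eta$ on $[0,T]$. By (\ref{eq:vstar}), $Q_v\geq-\eta$. For large $n$, Lemma~\ref{lem:build} now gives
\begin{gather*}
\Delta_n\geq-2\eta\quad\text{on }[0,T],\qquad\Delta_n\geq\frac{\pi\sqrt6}{4}\,\Gamma-2\eta\quad\text{on }\mathcal T.
\end{gather*}
Let $\eta\to0$ by the diagonal choice used for Theorem~\ref{thm:profile}(ii). The resulting kernels satisfy C2 and C3, so the bound already proved shows that the limits on $\mathcal T$ exist and have the stated values.

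\emph{Sharpness in Theorem~\ref{thm:mean}.} Fix $\tau\in(0,T)$ and let $v(t)=v_*(\min\{t,\tau\})$. Then $Q_v=0$ on $(0,\tau)$, and $Q_v(t)=w(t)\{J(\tau)/2\}^{2/3}$ on $(\tau,T)$. The kernels from Theorem~\ref{thm:profile}(ii) satisfy C3, because $Q_v\geq0$. For these kernels,
\begin{gather*}
\lim_{\delta\downarrow0}\lim_n\frac1\delta\int_\tau^{\tau+\delta}\Delta_n=\Gamma(\tau).
\end{gather*}
Any continuous function that can replace $\Gamma$ is therefore at least $\Gamma(\tau)$ at $\tau$.\qed

\section{Proof of Theorem~\ref{thm:explicit}}
The kernel is mean-preserving by symmetry and the choice of $a_n$. Put $\alpha(x)=\theta x^{2/3}$ and $U=\alpha^2f/6=\CS v$, and fix $T'\in(T,\omega)$. The function $a_n$ is $1$-Lipschitz, so $x\mapsto x+za_n(x)$ is strictly increasing for $|z|<1$.

Let $(8\theta h)^3\leq t\leq T'$, so that $h\alpha(t)\leq t/8$. For large $n$, on the interval $|x-t|\leq2h\alpha(t)$ we have $a_n(x)=h\alpha(x)<2h\alpha(t)$. This interval therefore contains the solution $\psi(z)$ of $\psi+za_n(\psi)=t$. Since $\alpha(\alpha')^2$ and $\alpha^2\alpha''$ are constant, Taylor's formula gives
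\begin{gather*}
\psi(z)=t-zh\alpha(t)+z^2h^2\alpha(t)\alpha'(t)+O(h^3),
\end{gather*}
uniformly in $t$ and $z$. Consequently,
\begin{gather*}
G_n(t)=\frac12\int_{-1}^1F(\psi(z))\dd z=F(t)+h^2\left(\frac{f\alpha\alpha'}{3}+\frac{f'\alpha^2}{6}\right)(t)+o(h^2)=F(t)+h^2U'(t)+o(h^2).
\end{gather*}
For $t<(8\theta h)^3$, both $G_n(t)$ and $F(t)$ are $O(h^3)$ by monotonicity, and $U'(t)=O(h)$. Hence $u_n'/h^2\to U'$ uniformly on $[0,T']$, and $v_n'\to v'$ uniformly on $[0,T]$.

We have $Y\leq2X$, and for large $n$ no point above $T'$ is moved into $[0,T]$. Thus (\ref{eq:exact}) holds. Also, $D_n$ is unchanged on $[0,T]$ if we multiply $a_n$ by a continuous cutoff that equals $1$ on $[0,T']$. Lemma~\ref{lem:unif} then gives $D_n/h\to f\alpha/3$ uniformly on $[0,T]$. Therefore, uniformly on $[0,T]$,
\begin{gather*}
\Delta_n(t)\to\frac{\theta t^{2/3}f(t)m^2(t)}{3S^2(t)}-\frac{\{U(t)+m(t)U'(t)\}^2}{S^2(t)}=Q_v(t).
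\end{gather*}
Finally, $f$ is bounded away from $0$ on $[0,T]$, and $|U+mU'|\leq C\theta^2t^{1/3}$. So $Q_v(t)\geq(c\theta-C\theta^4)t^{2/3}$, with $c$ and $C$ independent of $\theta$. The remaining claims follow by taking $\theta$ small.\qed

\begin{thebibliography}{99}
\bibitem{AB} B. Abdous and A. Berred. Mean residual life estimation. \textit{J. Statist. Plann. Inference} 132 (2005), 3--19.
\bibitem{AW} R. L. Adler and B. Weiss. The ergodic infinite measure preserving transformation of Boole. \textit{Israel J. Math.} 16 (1973), 263--278.
\bibitem{azz} A. Azzalini. A note on the estimation of a distribution function and quantiles by a kernel method. \textit{Biometrika} 68 (1981), 326--328.
\bibitem{BP} J. Backhoff-Veraguas and G. Pammer. Applications of weak transport theory. arXiv:2003.05338.
\bibitem{boole} G. Boole. On the comparison of transcendents, with certain applications to the theory of definite integrals. \textit{Philos. Trans. Roy. Soc. London} 147 (1857), 745--803.
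\bibitem{CS} Y. P. Chaubey and P. K. Sen. On smooth estimation of mean residual life. \textit{J. Statist. Plann. Inference} 75 (1999), 223--236.
\bibitem{FM} R. R. Fauzi and Y. Maesono. Boundary-free estimators of the mean residual life function by transformation. arXiv:2005.13805.
\bibitem{GL} G. K. Golubev and B. Y. Levit. On the second order minimax estimation of distribution functions. \textit{Math. Methods Statist.} 5 (1996), 1--31.
\bibitem{GNR} A. Guillam\'on, J. Navarro and J. M. Ruiz. Nonparametric estimator for mean residual life and vitality function. \textit{Statist. Papers} 39 (1998), 263--276.
\bibitem{HP} P. Hall and B. Presnell. Density estimation under constraints. \textit{J. Comput. Graph. Statist.} 8 (1999), 259--277.
\bibitem{HW} W. J. Hall and J. A. Wellner. Estimation of mean residual life. arXiv:1707.02484.
\bibitem{HT} P. Henry-Labord\`ere and N. Touzi. An explicit martingale version of Brenier's theorem. arXiv:1302.4854.
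\bibitem{HN} D. Hobson and A. Neuberger. Robust bounds for forward start options. \textit{Math. Finance} 22 (2012), 31--56.
\bibitem{JSV} P. Janssen, J. Swanepoel and N. Veraverbeke. Modifying the kernel distribution function estimator towards reduced bias. \textit{Statistics} 41 (2007), 93--103.
\bibitem{jones} M. C. Jones. The performance of kernel density functions in kernel distribution function estimation. \textit{Statist. Probab. Lett.} 9 (1990), 129--132.
\bibitem{LM} G. Letac and D. Malouche. The Markov chain associated to a Pick function. \textit{Probab. Theory Related Fields} 118 (2000), 439--454.
\bibitem{reiss} R.-D. Reiss. Nonparametric estimation of smooth distribution functions. \textit{Scand. J. Statist.} 8 (1981), 116--119.
\bibitem{str} V. Strassen. The existence of probability measures with given marginals. \textit{Ann. Math. Statist.} 36 (1965), 423--439.
\bibitem{ten} C. Tenreiro. Boundary kernels for distribution function estimation. \textit{REVSTAT} 11 (2013), 169--190.
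\bibitem{yang} G. L. Yang. Estimation of a biometric function. \textit{Ann. Statist.} 6 (1978), 112--116.
\end{thebibliography}

\end{document}
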